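# The randomness cost of symmetrizing a quantum channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomness needed to make every channel from $n$ systems of dimension $a\ge2$ to $n$ systems of dimension $b\ge2$ permutation covariant by randomly permuting its inputs and outputs. Boche, Janßen and Saeedinaeeni proved that doing so exactly costs at least $\log ab$ bits per system. We raise this bound to $2\log ab$. With vanishing error in diamond norm, we show that the optimal rate equals $\log ab$ if and only if $a\le b$. It equals $2\log b$ for $b\le a\le b^{1.01}$, and it tends to $\log a$ as $a$ grows with $b$ fixed. For $a>b^{1.01}$ we bound the rate but do not determine it exactly.

## 1 Introduction

A channel on $n$ systems becomes permutation covariant if one permutes its inputs at random and undoes the permutation on its outputs. This step needs no knowledge of the channel, which makes it useful in coding and in security proofs. A uniformly random permutation, however, consumes about $n\log n$ bits.

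Boche, Janßen and Saeedinaeeni [1] showed that finitely many bits per system suffice, and they proved lower bounds. For states, their lower bound survives a small error [1, Theorem 7]. For channels with local input dimension $a$ and output dimension $b$, they obtained the bound $\log ab$ for exact symmetrization [1, Theorem 8], and they asked for more efficient protocols.

In Section 2 we examine how far this channel bound can be moved. For exact symmetrization it can be doubled. With vanishing error it is the optimal rate when $a\le b$, and it can be beaten whenever $a>b$. The input and the output then draw on the same random bits. Enlarging the input slightly beyond the output costs nothing, and for very large inputs the output costs almost nothing. Section 3 discusses what this means for communication. The probabilistic tools are collected in the Appendix.

*Related work:* Approximate randomization of states goes back to [2], with a spectral construction in [3] and a chaining proof in [4]. The closest result is due to Lancien and Majenz [5, Theorem 3.12]. They twirl all channels on $\mathbb C^D$ over the unitary group, to diamond-norm error $\epsilon$, with $O(D^2\log^6D/\epsilon^2)$ unitaries. Our case $a\le b$ is a counterpart of their theorem for the symmetric group.

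The case $a>b$ needs different arguments. The approach of [4, 5] leads to $(ab)^n$ permutations. The spectral approach leads to $(ab^2)^n/r$ permutations for inputs of Schmidt rank $r$. Neither goes below $(ab)^n$ when $r\le b^n$. For our sharpest bounds we dominate the error by a polynomial in Gaussian weights. Its mean has the right size, and its fluctuation is a random tensor norm for which any power saving is enough. We use the rotation argument of Maurey and Pisier [6], PAC-Bayesian smoothing [7], and a variant of the tensor bounds of [8, 9].

## 2 Bounds for channel designs

Fix $a,b\ge2$. Let $\mathcal A=(\mathbb C^a)^{\otimes n}$ and $\mathcal B=(\mathbb C^b)^{\otimes n}$, of dimensions $A=a^n$ and $B=b^n$. The group $S_n$ permutes their tensor factors by unitaries $U^\pi$ and $V^\pi$, and we put $W^\pi=V^\pi\otimes U^\pi$. For a channel $\mathcal N$ from $\mathcal A$ to $\mathcal B$ let
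$$\mathcal N_\pi(X)=V^\pi\mathcal N(U^{\pi\dagger}XU^\pi)V^{\pi\dagger}.$$
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms and $H$ for Shannon entropy. Logarithms are binary.

**Definition 1.** The *error* of a probability distribution $\omega$ on $S_n$ is
$$e(\omega)=\sup_{\mathcal N}\Big\|\sum_\pi\omega(\pi)\mathcal N_\pi-\frac1{n!}\sum_\pi\mathcal N_\pi\Big\|_\diamond .$$
The *rate* $R(a,b)$ is the infimum of $\limsup_n H(\omega_n)/n$ over all sequences with $e(\omega_n)\to0$.

**Theorem 2.** *Let $a,b\ge 2$.*

1. *If $a\le b^{1.01}$, then $R(a,b)=\log b+\log\min\{a,b\}$.*
2. *If $a>b$, then*
$$\max\{\log a,\,2\log b\}\le R(a,b)\le\log ab-\tfrac17\log\min\{a/b,\,b\}.$$
3. *In all cases,*
$$\log a\le R(a,b)\le\log a+288\,\frac{(\log b)^2}{\log a}.$$

*The upper bounds are achieved by equidistributed choice from a list of permutations.*

We prove the upper bounds first. The notation $X\lesssim Y$ means $X\le \mathrm{poly}(n)\,Y$, where the polynomial depends only on $a$ and $b$.

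*Channels and tests.* The Choi matrix $J$ of a channel acts on $\mathcal B\otimes\mathcal A$ and satisfies $J\ge0$ and $\operatorname{tr}_{\mathcal B}J=1$. The Choi matrix of $\mathcal N_\pi$ is $W^\pi JW^{\pi\dagger}$. For a linear map $x$ into $\mathcal A$, write $\hat x=1_{\mathcal B}\otimes x$. Then
$$\operatorname{tr}J=A,\qquad \|J\|\le B,\qquad \|J^{1/2}\hat x\|_2=\|x\|_2,\qquad \|\hat y^\dagger J\hat x\|_1\le\|x\|_2\|y\|_2. \tag{1}$$
The diamond distance of two channels is the supremum of $|\operatorname{tr}((J-J')T)|$ over *tests* $T=\hat xM\hat x^\dagger$ with $\|x\|_2\le1$ and $\|M\|\le1$ [10].

Decompose $\mathcal A$ into irreducible subspaces $\mathcal A_\alpha$ of dimensions $A_\alpha$. Decompose each $\mathcal B\otimes\mathcal A_\alpha$ into irreducible subspaces, called *cells*, with projections $P_\gamma$ and dimensions $D_\gamma$. There are only polynomially many of either kind, because the commutant of $S_n$ on $(\mathbb C^d)^{\otimes n}$ has dimension at most $(n+1)^{d^2}$. For a cell in $\mathcal B\otimes\mathcal A_\alpha$, Schur's lemma shows that $\operatorname{tr}_{\mathcal B}P_\gamma$ is a multiple of the projection onto $\mathcal A_\alpha$. Hence
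$$\|P_\gamma\hat x\|_2^2\le\frac{D_\gamma}{A_\alpha}\|x\|_2^2,\qquad \operatorname{tr}JP_\gamma\le A_\alpha. \tag{2}$$

*The random list.* Draw $\pi_1,\dots,\pi_N$ independently and uniformly, with $N\ge A$ and $\log N=O(n)$. Let $\omega$ be their empirical distribution. Abbreviate $U_i=U^{\pi_i}$, $W_i=W^{\pi_i}$, $J_i=W_iJW_i^\dagger$ and $T_i=W_i^\dagger TW_i$.

Call the list *regular* if
$$\Big\|\sum_iW_iXW_i^\dagger\Big\|,\ \Big\|\sum_iW_i^\dagger XW_i\Big\|\ \lesssim\ \Big(1+\frac N{D_\gamma}\Big)\operatorname{tr}X \tag{3}$$
for every cell and every $X\ge0$ supported on it, and if the same holds for the $U_i$ on every $\mathcal A_\alpha$. By Fact B of the Appendix and Markov's inequality, the polynomial in (3) can be chosen so that the list is regular with probability at least $1-1/n$.

Let $\varepsilon_i$ be independent random signs. Symmetrization gives
$$\mathbb E\,e(\omega)\le\frac2N\,\mathbb E\sup_{J,T}\Big|\sum_i\varepsilon_i\operatorname{tr}J_iT\Big|,$$
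and the supremum is at most $N$ by (1). Split $x$ into its components in the $\mathcal A_\alpha$. Split each component further by grouping its singular values with indices in $[r,2r)$, for $r=1,2,4,\dots$. This writes every test as a sum of polynomially many operators $T=\hat xM\hat y^\dagger$ with
$$\begin{gathered}x:\mathbb C^{r_1}\to\mathcal A_1,\qquad y:\mathbb C^{r_2}\to\mathcal A_2,\qquad\|M\|\le1,\\ \|x\|_2,\|y\|_2\le1,\qquad \|x\|^2\le1/r_1,\qquad\|y\|^2\le1/r_2 .\end{gathered} \tag{4}$$
Here $\mathcal A_1,\mathcal A_2$ are among the $\mathcal A_\alpha$. Taking adjoints if necessary, we may assume $r_1\le r_2\le A$.

Fix $\mathcal A_1,\mathcal A_2,r_1,r_2$ and put
$$\Sigma=\mathbb E\Big[\mathbf 1_{\rm regular}\ \sup_{J,\ T\text{ as in (4)}}\Big|\sum_i\varepsilon_i\operatorname{tr}J_iT\Big|\Big].$$
To obtain $\mathbb E\,e(\omega)\to0$, it suffices to make $\Sigma/N$ exponentially small, uniformly in these choices. At the cost of a factor 2 we may replace the signs by standard Gaussians $g_i$ [11]. We give four estimates for $\Sigma$.

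**Proposition 3.** $\Sigma\lesssim\sqrt{NAB^2/r_2}$.

*Proof.* We have $\|J\|_2^2\le AB$ and $\|T\|_2^2\le B/r_2$. By Fact A, the map $X\mapsto\sum_i\varepsilon_iW_iXW_i^\dagger$ has expected Hilbert–Schmidt operator norm $\lesssim\sqrt N$. ∎

**Proposition 4.** *For $K\ge A$, put $\kappa_j=1+Ar_j/K$. Then*
$$\Sigma\lesssim\sqrt{NA\kappa_1\kappa_2\Big(1+\frac{B^2r_1}K\Big)}+N\Big(\frac KN\Big)^{1/4}\sqrt{1+\frac{Br_1\kappa_1\kappa_2}K}.$$

*Proof.* The class (4) is invariant under phases, so we may take real parts. We apply Lemma 9 with outer variable $J$ and parameter $\theta=(x,M,y)$.

Let $\tilde x=x+\xi$, $\tilde y=y+\eta$ and $\tilde M=M+\zeta$, where the noises have independent centred complex Gaussian entries. Their variance is $1/K$ for $\xi$ and $\eta$, and $s=Br_1/K$ for $\zeta$. Let $\tilde T$ be the operator built from $\tilde x,\tilde M,\tilde y$. Then $\mathbb E\tilde T=T$, $\mathbb E\|\tilde x\|_2^2\le\kappa_1$ and $\mathbb E\|\tilde y\|_2^2\le\kappa_2$. Since $\|M\|_2^2\le Br_1$, the relative entropy with respect to pure noise is at most $3K$.

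The form $h(x,y)=\operatorname{tr}(J_i\hat xM\hat y^\dagger)$ satisfies $|h|\le\|x\|_2\|y\|_2$ by (1). Therefore
$$\mathbb E|h(\tilde x,\tilde y)|^2\le1+2/K+Ar_1/K^2\le4 .$$
By (1) again, the noise $\zeta$ adds at most $s\kappa_1\kappa_2$. So Lemma 9 applies with $v=4+s\kappa_1\kappa_2$.

It remains to bound the supremum over $J$ for fixed $\tilde T$. The relevant block of $J$ has trace norm at most $\sqrt{A_1A_2}$. Split $\tilde T$ along the cells $\gamma$ of $\mathcal B\otimes\mathcal A_1$ and $\gamma'$ of $\mathcal B\otimes\mathcal A_2$. Fact A, with the variances computed by Schur's lemma, gives
$$\mathbb E_{\pi,\varepsilon}\sup_J\Big|\sum_i\varepsilon_i\operatorname{tr}J_i\tilde T\Big|\lesssim\sqrt{A_1A_2}\sum_{\gamma,\gamma'}\Big(\sqrt{\frac N{D_\gamma}}\|P_\gamma\tilde T\|_2+\sqrt{\frac N{D_{\gamma'}}}\|\tilde TP_{\gamma'}\|_2+\|\tilde T\|\Big).$$
Averaging over $\zeta$ gives $\mathbb E_\zeta\tilde T\tilde T^\dagger\le(1+sB)\|\tilde y\|_2^2\,(1\otimes\tilde x\tilde x^\dagger)$. With (2) we get
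$$\mathbb E\|P_\gamma\tilde T\|_2^2\le(1+sB)\kappa_1\kappa_2D_\gamma/A_1,$$
and symmetrically for $\gamma'$. Also $\mathbb E\|\tilde x\|\le\sqrt{\kappa_1}$, $\mathbb E\|\tilde y\|\lesssim\sqrt{\kappa_2/r_2}$ and $\mathbb E\|\tilde M\|\lesssim1+\sqrt{sBr_2}$. Since $A\le N$, the right-hand side above has expectation $\lesssim\sqrt{NA\kappa_1\kappa_2(1+sB)}$. Lemma 9 finishes the proof. ∎

The next two estimates pass to a polynomial in the Gaussian weights. The first eliminates the measurement $M$, and the second eliminates the channel $J$.

**Proposition 5.** *Let $b<a\le b^{1.01}$, $F=A/B$ and $N\ge B^2$. If $r_1r_2>B^2/F^2$, then $\Sigma\lesssim N(B^2/N)^{1/4}$.*

*Proof.* Fix a regular list. From $r_1\le r_2\le BF$ we get $r_2>B/F$ and $r_1>B/F^3$. Put $Z=\sum_ig_iJ_i$. The supremum over $M$ equals $\|\hat y^\dagger Z\hat x\|_1$.

Call a cell *small* if $D_\gamma<D_0:=B^2/F^3$. Let $P$ project onto the sum of the other cells, and write $Z=PZP+Z(1-P)+(1-P)ZP$.

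For a small cell in $\mathcal B\otimes\mathcal A_1$,
$$\|\hat y^\dagger ZP_\gamma\hat x\|_1\le\|y\|\,\|ZP_\gamma\|_2\,\|P_\gamma\hat x\|_2,\qquad\|JP_\gamma\|_2^2\le BA_1 .$$
By (2) and the argument of Proposition 3, the expected supremum of this term is $\lesssim\sqrt{NBD_0/r_1}\le\sqrt{NB^2}$. The term $(1-P)ZP$ is treated in the same way, with $x$ and $y$ exchanged.

The remaining matrix $\hat y^\dagger PZP\hat x$ has rank at most $Br_1$. So its squared trace norm is at most $Br_1\Phi(g)$, where
$$\Phi(g)=\|\hat y^\dagger PZP\hat x\|_2^2 .$$

*The mean.* By (1),
$$\mathbb E_g\Phi\le\frac B{r_2}\sum_i\|J_i^{1/2}P\hat x\|_2^2 .$$
Write $P=1-\sum_{\rm small}P_\gamma$. The identity contributes at most $N$ to the sum. By (2) and (3), a small cell contributes
$$\sum_i\|J_i^{1/2}P_\gamma\hat x\|_2^2\lesssim\frac N{D_\gamma}\,A_1\,\frac{D_\gamma}{A_1}=N .$$
Hence $Br_1\,\mathbb E_g\Phi\lesssim NB^2$, uniformly in $J,x,y$.

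*The fluctuation.* With $\rho_1=xx^\dagger$ and $\rho_2=yy^\dagger$,
$$\partial_i\Phi=2\operatorname{Re}\operatorname{tr}(\hat\rho_1PJ_iP\hat\rho_2PZP).$$
The matrix $PJP$ is a positive combination, of total weight at most $A$, of rank-one projections in the range of $P$. Replace its two occurrences by $u_1u_2^\dagger$ and $u_3u_4^\dagger$, with vectors $u_j$ in that range. By Cauchy–Schwarz and (3),
$$\Big\|\sum_jg_jW_ju_3u_4^\dagger W_j^\dagger\Big\|\lesssim\|g\|_\infty\frac N{D_0}\|u_3\|\|u_4\| .$$
For fixed $g$ we thus obtain real 6-linear forms in $(\rho_1,\rho_2,u_1,\dots,u_4)$ of norm $\lesssim\|g\|_\infty N/D_0$, where the $\rho_j$ carry the operator norm. Each argument has at most $A^2$ entries, and $\|\rho_j\|\le1/r_j$. Lemmas 10 and 11 give
$$Br_1\,\mathbb E\sup(\Phi-\mathbb E\Phi)\lesssim Br_1\frac{A^2}{r_1r_2}\,\frac N{D_0}\,\sqrt N\,A^{11/12}\le N^{3/2}B\,F^7A^{-1/12}.$$
Finally $F^7\le B^{0.07}\le A^{1/12}$. Altogether $\Sigma^2\lesssim NB^2+N^{3/2}B$, which proves the claim. ∎

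**Proposition 6.** *Let $p\ge2$ be even, $a\ge b^{36p}$ and $r_2\le B^2$. Then*
$$\Sigma/N\lesssim B^{2/p}(A/N)^{1/2}+(A/N)^{1/(2p)} .$$

*Proof.* Fix a regular list. Put $\bar A=\sqrt{A_1A_2}$, $A_0=\min\{A_1,A_2\}$, $Y=\sum_ig_iT_i$ and $\Phi(g)=\|Y\|_p^p$. The relevant block of $J$ has trace norm at most $\bar A$ and operator norm at most $B$. Hölder's inequality gives
$$|\operatorname{tr}JY|^p\le\bar A^{p-1}B\,\Phi(g). \tag{5}$$

*The mean.* By (3), both $\sum_iT_iT_i^\dagger$ and $\sum_iT_i^\dagger T_i$ have norm $\lesssim N/A_0$. The rank of $Y$ is at most $BA_0$. Fact A therefore gives $\mathbb E_g\Phi\lesssim BA_0(N/A_0)^{p/2}$, uniformly in $T$. Its contribution to (5) is $\lesssim B^2(NA)^{p/2}$.

*The fluctuation.* We have
$$\partial_i\Phi=p\operatorname{Re}\operatorname{tr}\big(T_iY^\dagger(YY^\dagger)^{p/2-1}\big).$$
For arbitrary $x,M,y$ of the formats in (4), Cauchy–Schwarz and (3) give
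$$\|T_i\|_1\le B\|x\|_2\|M\|\|y\|_2,\qquad\|Y\|\lesssim\|g\|_\infty\frac N{\bar A}\|x\|_2\|M\|\|y\|_2 .$$
Give each of the $p$ factors in $\partial_i\Phi$ its own triple $(x,M,y)$. For fixed $g$, this yields real $3p$-linear forms of norm $\lesssim B(\|g\|_\infty N/\bar A)^{p-1}$. Each argument has at most $AB^2$ entries, because $B^2r_1r_2\le B^6\le AB^2$. Lemmas 10 and 11 give
$$\mathbb E\sup_T(\Phi-\mathbb E\Phi)\lesssim B(N/\bar A)^{p-1}\sqrt N\,(AB^2)^{1/2-1/(12p)} .$$
Its contribution to (5) is $\lesssim N^{p-1/2}B^3A^{1/2-1/(12p)}\le N^{p-1/2}A^{1/2}$. Add the two contributions and take $p$-th roots. ∎

*Proof of the upper bounds in Theorem 2.* In each case we choose a number $K$ and take $N=\lceil2^{\delta n}K\rceil$, with $\delta>0$ arbitrary. We check that $\Sigma/N$ is exponentially small. Since $H(\omega)\le\log N$, this gives $R(a,b)\le\frac1n\log K$.

*The case $a\le b$.* Take $K=AB$. Then $\kappa_j\le2$ and $r_1\le A$, so Proposition 4 gives $\Sigma\lesssim N(K/N)^{1/4}$.

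*The case $b<a\le b^{1.01}$.* Take $K=B^2$ and $F=A/B$. Proposition 5 covers $r_1r_2>B^2/F^2$. Otherwise $r_1\le B/F$, $\kappa_1\le2$ and $r_1\kappa_2\le2B/F$. Then Proposition 4 gives $\Sigma\lesssim N(K/N)^{1/4}$.

*Part 2.* Put $G=\min\{A/B,B\}^{1/7}$ and $K=AB/G$. If $r_2\ge BG$, Proposition 3 gives $\Sigma\lesssim\sqrt{NK}$. Otherwise $\kappa_j\le2G^2$, so that
$$A\kappa_1\kappa_2\Big(1+\frac{B^2r_1}K\Big)\le4(AG^4+B^2G^6)\le8K,\qquad\frac{Br_1\kappa_1\kappa_2}K\le\frac{4BG^6}A\le4 .$$
Proposition 4 again gives $\Sigma\lesssim N(K/N)^{1/4}$.

*Part 3.* Put $t=\log a/\log b$. If $t\le288$, the claim follows from $R(a,b)\le\log ab$, which we have now proved in all cases. Otherwise take $p=2\lfloor t/72\rfloor$, so that $t/72\le p\le t/36$, and take $K=AB^{4/p}$. Use Proposition 3 for $r_2>B^2$ and Proposition 6 for $r_2\le B^2$. ∎

The lower bounds in Theorem 2 follow from the next statement. Its proof adapts the entropy argument of [1].

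**Proposition 7.** *Let $c=\min\{a,b\}$. Every distribution $\omega$ on $S_n$ satisfies*
$$H(\omega)\ge(1-e(\omega))\,n\log\max\{a,bc\}-O(\log n).$$

*Proof.* We use the continuity bound $|S(\rho)-S(\sigma)|\le\frac12\|\rho-\sigma\|_1\log D+1$ for the von Neumann entropy in dimension $D$ [12].

Take a basis word $\mathbf x$ whose type class $\mathcal T$ has at least $A/(n+1)^a$ elements. Let $\mu$ be the law of the basis word $U^{\pi\dagger}|\mathbf x\rangle$ under $\omega$, and let $u$ be uniform on $\mathcal T$. Consider the channel that measures in the standard basis, prepares $|1\rangle^{\otimes n}$ on outcomes where $\mu>u$, and prepares $|2\rangle^{\otimes n}$ otherwise. Both outputs are permutation invariant. The input $|\mathbf x\rangle$ therefore shows that $\|\mu-u\|_1\le e(\omega)$. Hence
$$H(\omega)\ge H(\mu)\ge\log|\mathcal T|-e(\omega)\log A-1 .$$

Next take a channel that acts as an isometry $L$ on the invariant subspace $(\mathbb C^c)^{\otimes n}\subset\mathcal A$. Feed it half of a maximally entangled state on this subspace. The output $\sigma$ is a pure state in dimension $D=(bc)^n$, and $\mathcal N_\pi$ outputs the permuted state.

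Let $\Pi_\lambda$ be the isotypic projections of this space, with irreducible dimensions $f_\lambda$ and multiplicities $m_\lambda$. By Schur's lemma, the uniform average $\bar\sigma$ satisfies
$$S(\bar\sigma)\ge\sum_\lambda\operatorname{tr}(\sigma\Pi_\lambda)\log f_\lambda .$$
For Haar random $L$, the mean of $\sigma$ is maximally mixed. By Jensen's inequality, some $L$ therefore has
$$S(\bar\sigma)\ge\sum_\lambda\frac{m_\lambda f_\lambda}D\log f_\lambda\ge\log\frac D{\sum_\lambda m_\lambda}=\log D-O(\log n).$$
The $\omega$-average of the pure outputs has entropy at most $H(\omega)$, and it lies within trace norm $e(\omega)$ of $\bar\sigma$. Continuity completes the proof. ∎

We end this section with exact symmetrization.

**Theorem 8.** *If $a,b\ge2$ and $e(\omega)=0$, then $H(\omega)\ge2n\log ab-a^2b^2\log(n+1)$.*

*Proof.* Let $\Delta(X)=\sum_\pi(\omega(\pi)-1/n!)\,W^\pi XW^{\pi\dagger}$, and let $\Delta'$ be the analogous map on $\mathcal A$. If $X$ is Hermitian and $\operatorname{tr}_{\mathcal B}X=0$, then $1/B+tX$ is a Choi matrix for small $t$. So $\Delta$ vanishes on the kernel of $\operatorname{tr}_{\mathcal B}$.

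For a nonzero traceless matrix $z$ on $\mathbb C^b$ we get $0=\Delta(z^{\otimes n}\otimes X')=z^{\otimes n}\otimes\Delta'(X')$. Thus $\Delta'=0$, and $\Delta$ also vanishes on all operators $1\otimes X'$. Hence $\Delta=0$.

The matrix units of $\mathcal B\otimes\mathcal A$ are indexed by words of length $n$ over an alphabet of size $a^2b^2$. The identity $\Delta=0$ says that a permutation drawn from $\omega$ maps each word to a uniform element of its type class. The largest class has at least $(ab)^{2n}(n+1)^{-a^2b^2}$ elements. ∎

## 3 Communication-theoretic implications of the results

Suppose a sender and a receiver are connected by an unknown, arbitrarily correlated channel on $n$ systems. They symmetrize it using shared randomness that is hidden from whoever controls the channel. By Theorem 2, one list of permutations serves for all channels, including channels chosen with knowledge of the list. It also serves for all inputs, including entangled ones. The error concerns the output and the reference system. It gives no guarantee about an environment kept by an adversary.

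Allowing a vanishing error at least halves the cost: the rate drops from at least $2\log ab$ to at most $\log ab$.

For $a>b$, the costs of the input and the output no longer add. For example, $R(31,30)=R(30,30)$. For qubit outputs, the rate exceeds $\log a$ by at most $288/\log a$. Some of the pessimism of [1] remains, however: the rate never falls below $\log\max\{a,b\}$.

## 4 Conclusion

For $a,b\ge2$, the bound $\log ab$ of [1] can be doubled for exact symmetrization of channels. With vanishing error it is the optimal rate precisely when $a\le b$.

Our lower bound $\max\{\log a,\ \log b+\log\min\{a,b\}\}$ is attained for $a\le b^{1.01}$. It is also attained up to an additive term that vanishes as $a\to\infty$ with $b$ fixed. We conjecture that it is the rate for all $a$ and $b$, but we have not proved this. The constants $1.01$, $1/7$ and $288$ are not optimized, and our lists are random rather than explicit.

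## Appendix: Probabilistic tools

All dimensions below, and $N$, are at most $2^{O(n)}$.

**Fact A** [13]. Independent centred random matrices with $\|X_i\|\le L$ satisfy
$$\mathbb E\Big\|\sum X_i\Big\|\lesssim\Big\|\sum\mathbb EX_iX_i^\dagger\Big\|^{1/2}+\Big\|\sum\mathbb EX_i^\dagger X_i\Big\|^{1/2}+L .$$
For deterministic $X_i$ and fixed $p$, the quantity $(\mathbb E\|\sum g_iX_i\|^p)^{1/p}$ obeys the same bound without $L$. An $m\times m'$ matrix $\zeta$ of independent centred Gaussians of variance $s$ has $\mathbb E\|\zeta\|^2\le Cs\max\{m,m'\}$.

**Fact B.** Let $O_1,\dots,O_N$ be the images of independent uniform group elements in an irreducible unitary representation of dimension $D$. Put
$$\Lambda=\sup_{\|u\|=\|v\|=1}\sum_i|\langle u,O_iv\rangle|^2 .$$
Then $\mathbb E\Lambda\lesssim1+N/D$.

This is trivial for $D=1$. For $D\ge2$, Aubrun's inequality [4, Lemma 5] states that
$$\mathbb E_\varepsilon\sup_\rho\Big\|\sum_i\varepsilon_iO_i\rho O_i^\dagger\Big\|\le C(\log D)^{5/2}(\log N)^{1/2}\sqrt\Lambda ,$$
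with the supremum over states. Symmetrization then gives $\mathbb E\Lambda\le N/D+\mathrm{poly}(n)\sqrt{\mathbb E\Lambda}$, which implies the claim.

The next two lemmas use the variational inequality
$$\mathbb E_Qh\le D(Q\|P)+\ln\mathbb E_Pe^h, \tag{6}$$
with relative entropy measured in nats.

**Lemma 9.** *Let $f(\pi,u,\theta)$ be real valued, and let $P$ and $Q_\theta$ be distributions of a parameter $\tilde\theta$. Suppose that for all $\pi$, all $u$ and all $\theta\in\Theta$,*
$$D(Q_\theta\|P)\le K,\qquad\mathbb E_{Q_\theta}f(\pi,u,\tilde\theta)=f(\pi,u,\theta),\qquad\mathbb E_{Q_\theta}f(\pi,u,\tilde\theta)^2\le v .$$
*Put $\Gamma(\tilde\theta)=\mathbb E\sup_u|\sum_i\varepsilon_if(\pi_i,u,\tilde\theta)|$. Then*
$$\mathbb E\sup_{u,\ \theta\in\Theta}\Big|\sum_i\varepsilon_if(\pi_i,u,\theta)\Big|\le2\sup_{\theta\in\Theta}\mathbb E_{Q_\theta}\Gamma+3N\sqrt v\,(K/N)^{1/4}.$$

*Proof.* Let $\phi$ truncate to $[-L,L]$, so that $|t-\phi(t)|\le t^2/L$. Put
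$$\Psi(\tilde\theta)=\sup_u\Big|\sum_i\varepsilon_i\phi(f(\pi_i,u,\tilde\theta))\Big| .$$
The sum to be bounded is at most $Nv/L+\mathbb E_{Q_\theta}\Psi$.

For fixed $\tilde\theta$, the contraction principle [11, Theorem 4.12] gives $\mathbb E\Psi\le2\Gamma$. Changing one pair $(\varepsilon_i,\pi_i)$ changes $\Psi$ by at most $2L$. The bounded differences inequality gives $\mathbb Ee^{t(\Psi-\mathbb E\Psi)}\le e^{t^2NL^2/2}$. By (6) and Jensen's inequality,
$$\mathbb E\sup_\theta\mathbb E_{Q_\theta}(\Psi-\mathbb E\Psi)\le K/t+tNL^2/2 .$$
Optimize over $t$ and $L$. ∎

The following lemma adapts the argument of [9] to allow operator norms.

**Lemma 10.** *Let $f_1,\dots,f_N$ be real $k$-linear forms. Suppose each argument $\theta_j$ is a complex matrix with at most $D$ entries, normed by either the Hilbert–Schmidt or the operator norm. If $|f_i(\theta)|\le\prod_j\|\theta_j\|$ for all $i$, then*
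$$\mathbb E\sup_{\|\theta_j\|\le1}\sum_ig_if_i(\theta)\le C_k\sqrt N\,D^{1/2-1/(4k)} .$$

*Proof.* Put $K=D^{1-1/(2k)}$. Let $h_j\le\sqrt D$ be the largest squared Hilbert–Schmidt norm on the $j$-th unit ball. Add to $\theta_j$ independent Gaussian noise $\zeta_j$ with entry variance $h_j/K$. The relative entropy with respect to pure noise is at most $kK$, and $\mathbb E\|\zeta_j\|^2\le CD/K$ in the relevant norm.

A linear functional of norm at most one has second moment at most $\sqrt D/K$ on $\zeta_j$. Expand $f_i(\theta+\zeta)$ by multilinearity. Every term that contains noise has second moment at most
$$(\sqrt D/K)(CD/K)^{k-1}=C^{k-1}.$$
So $\mathbb Ef_i(\theta+\zeta)^2\le v$ for a constant $v=v(k)$.

Apply (6) to $h=t\sum_ig_if_i-\frac{t^2}2\sum_if_i^2$, which satisfies $\mathbb E_ge^h=1$. The expected supremum is at most $kK/t+tNv/2$. Optimize over $t$. ∎

**Lemma 11** (Maurey–Pisier [6]). *Let $g,g'$ be independent standard Gaussian vectors. For a bounded family of real polynomials $\Phi$ of bounded degree,*
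$$\mathbb E\sup_\Phi\big(\Phi(g)-\mathbb E\Phi\big)\le\frac\pi2\,\mathbb E\sup_\Phi\sum_ig_i'\,\partial_i\Phi(g).$$

*Proof.* By Jensen's inequality, the left side is at most $\mathbb E\sup_\Phi(\Phi(g)-\Phi(g'))$. Integrate the derivative of $\Phi$ along $g_t=g\sin t+g'\cos t$ for $0\le t\le\pi/2$. For each $t$, the pair $(g_t,\dot g_t)$ has the law of $(g,g')$. ∎
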